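# Nonstationary Demand Side Management in Smart Grids: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Song, Xiao and van der Schaar study a repeated game in which $m$ of $N$ consumers must shift their load each day to keep the peak price low. Their main theorem says that for a discount factor $\delta\ge 1-1/(N-m+1)$, the feasible Pareto-optimal region is achievable and its best point is reached by an incentive-compatible (IC) algorithm. This statement cannot be proved at full strength, because it is false: in a three-consumer example, no IC strategy reaches the best point for any $\delta<1$. We give short proofs of corrected statements, for pure strategies, one critical time slot and consumers with medium discomfort costs. Three counting inequalities give the exact condition on $\delta$ under which every point of the region is reached by a schedule whose continuation costs stay in the region. We also show that a given point of the region is reached by an IC strategy for $\delta$ near 1 if and only if at most $m$ consumers pay their one-shot equilibrium cost at that point.

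***Keywords—Smart Grids; Critical Peak Pricing; Repeated Games; Self-Generation; Incentive Compatibility.***

## I. INTRODUCTION

A utility company uses *Demand Side Management (DSM)* to move consumption away from the daily peak. Under critical peak pricing, a few consumers who shift their load lower the price for everyone, but they bear the discomfort alone. It is natural to let consumers take turns.

Song, Xiao and van der Schaar [1] formalize this idea. Their main result, Theorems 3 and 4 of [1], assumes

$$\delta\ge 1-\frac1{N-m+1}.\tag{1}$$

It concludes that the feasible Pareto-optimal region is achievable, and that their *Nonstationary DSM (N-DSM)* algorithm is *Incentive-Compatible (IC)* and reaches the optimal point. All references to [1] are to the arXiv text.

The proof in [1] needs each consumer's continuation cost to stay below a cap, and its Appendix C takes this for granted for consumers who do not shift. However, their normalized continuation costs are multiplied by $1/\delta$ and can cross the cap. Section IV shows that both theorems fail as stated. We therefore prove corrected versions.

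### *A. Related Work*

Splitting a target into today's payoff and a continuation payoff in the same set is the method of Sorin [2] and of Abreu, Pearce and Stacchetti [3]. Punishment by permanent reversion to a one-shot equilibrium is due to Friedman [4]. Both [1] and this paper use these ideas. The model, the normalization and the index recursion below come from [1].

Earlier results on reaching an exact target fall into two groups. The first group concerns general payoff sets. Sidorov's covering theorem [5, Proposition 2.4] shows that $\delta\ge1-1/N$ suffices here if incentives are ignored. Fudenberg and Maskin [6], and Dasgupta and Ghosh [7] by a simpler construction, keep continuation payoffs near the target when $\delta$ is near 1. That approach handles targets at which all incentive constraints are slack. Theorem 4 borrows the idea of staying in a small set, and also treats binding constraints.

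The second group gives exact conditions for structured games. The closest work is that of van der Schaar, Xiao and Zame [8]. They characterize when sets of efficient payoffs with individual guarantees are self-generating, for one active player at a time and imperfect monitoring. Theorem 3 is a result of this kind for $m$ active consumers and noiseless prices. We know of no earlier correction or alternative proof of the theorem in [1]. Table I summarizes the comparison.

TABLE I. COMPARISON WITH EARLIER RESULTS

| | Setting | Discount factor | Continuation values |
|---|---|---|---|
| [2][5] | General | Explicit, sufficient | Unconstrained |
| [6][7] | General | Near 1 | Near the target |
| [8] | One active player | Necessary and sufficient | Within individual bounds |
| [1] | $m$ active consumers | (1), not sufficient | Caps can be violated |
| Theorem 3 | $m$ active consumers | Necessary and sufficient | Within individual caps |

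### *B. Contributions*

The following results hold in the model of Section II.

- *An exact condition:* Each day some consumers must shift and some are able to shift. Counting the two groups gives the corrected theorem and its converse (Theorem 3).
- *A simpler argument:* One inequality replaces the exchange procedure in Appendix B of [1], and the count replaces the max–min–max calculation in its Appendix C. No result from [1] or from the theory of repeated games is invoked.
- *Individual targets:* Subtracting fixed offsets from the N-DSM indices reaches, for $\delta$ near 1, every point of the feasible region that any IC strategy can reach (Theorem 4).
- *Counterexamples:* Three small instances show why the statement and the algorithm must change.

Section II gives the model, Section III the results and Section IV the counterexamples. Section V concludes, and the Appendix proves the theorems.

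## II. SYSTEM MODEL

### *A. Energy Scheduling Game*

There are $N$ consumers. Each period $t=0,1,\dots$ has $H\ge2$ slots, one of which is the peak slot $\bar h$. Consumer $i$ chooses a pattern $a_i\in\mathbb R^H$ with $a_{i,h}\ge b_{i,h}\ge0$ and $\sum_h a_{i,h}=A_i$. Its desired pattern is $\bar a_i$. The shiftable peak load $\bar a_{i,\bar h}-b_{i,\bar h}=s>0$ is the same for all consumers.

Given prices $p_h$ and a discomfort cost $d_i$, consumer $i$'s cost in one period is

$$c_i(a)=\sum_h p_h(a)\,a_{i,h}+d_i(a_i).$$

Fix $0<\delta<1$ and write $\varepsilon=1-\delta$. The long-term cost is $C_i=\varepsilon\sum_t\delta^tc_i(a^t)$, and the long-term discomfort is $D_i=\varepsilon\sum_t\delta^td_i(a_i^t)$.

As in [1], strategies are pure and depend on past prices. A strategy profile is IC if no consumer can lower its long-term cost by deviating alone. The IC profiles that we construct have this property after every price history.

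### *B. Critical Peak Pricing Scheme*

Let $\bar l=\sum_i\bar a_{i,\bar h}$, and let $m$ be an integer with $1\le m<N$. The peak price is $p_{Lo}$ if the peak load is at most $\bar l-ms$. Otherwise it is $p_{Lo}+\Delta$, where $\Delta>0$. All other slots are charged $p_{Lo}$, as in the algorithm of [1].

### *C. Consumer Discomfort Cost*

We have $d_i(\bar a_i)=0$, and for $a_i\ne\bar a_i$,

$$d_i(a_i)=\omega_i+\sum_hk_{i,h}|a_{i,h}-\bar a_{i,h}|,\qquad k_{i,h}\ge0.$$

Put $\kappa_i=k_{i,\bar h}+\min_{h\ne\bar h}k_{i,h}$. Let $\tilde a_i$ be the pattern that moves $s$ from the peak to a slot attaining this minimum. Its discomfort is $\tilde d_i=\omega_i+\kappa_is$. All consumers have *medium discomfort costs* in the sense of [1, (6)]:

$$\Delta\bar l>m\tilde d_i,\qquad \omega_i>\Delta\bar a_{i,\bar h}.\tag{2}$$

### *D. Problem Formulation*

The design problem is to minimize $\sum_iC_i$ over IC profiles with $D_i\le D_{i,\max}$, where the limits $D_{i,\max}>0$ are given. Normalize by setting

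$$x_i(a)=\frac{c_i(a)-p_{Lo}A_i}{\tilde d_i},\qquad r_i=\frac{\Delta\bar a_{i,\bar h}}{\tilde d_i},\qquad u_i=\min\Big\{r_i,\frac{D_{i,\max}}{\tilde d_i}\Big\}.$$

By (2), $0<r_i<1$ and $\sum_ir_i>m$. A path of play has continuation costs

$$g(t)=\varepsilon\sum_{\tau\ge t}\delta^{\tau-t}x(a^\tau),$$

and we say that it *achieves* $g(0)$. Its total cost is a constant plus $W(g(0))$, where $W(g)=\sum_i\tilde d_ig_i$.

Vector inequalities are read coordinatewise. Define

$$P(v)=\Big\{g:\ 0\le g\le v,\ \sum_ig_i=m\Big\},\qquad P=P(1,\dots,1).$$

In these coordinates, the *feasible Pareto-optimal region* $\mathcal B_{\bar C}$ of [1] is $P(u)$. We assume that it is nonempty, that is, $\sum_iu_i\ge m$. The optimal point of [1] is a minimizer $g^*$ of $W$ on $P(u)$.

## III. OPTIMAL STRATEGIES

We first reduce the game to a scheduling problem, and then solve that problem.

### *A. Benchmark – The One-shot Game*

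Write $\mathbf 1_I$ for the indicator vector of a set $I$ of consumers.

*Theorem 1:* For every action profile $a$, the following hold.

(a) If $a_i=\bar a_i$, then $0\le x_i(a)\le r_i$. If $a_i\neq\bar a_i$ or the peak price is high, then $x_i(a)\ge r_i$.

(b) If the peak price is low, then $x(a)\ge y$ for some $y\in P$.

(c) $\sum_ix_i(a)\ge m$, and equality forces $x(a)=\mathbf 1_I$ with $|I|=m$.

*Proof:* See Appendix A. □

By (a), $\bar a$ is a one-shot equilibrium with cost vector $r$, and each consumer can always hold its own cost to $r_i$ or less.

### *B. Pareto-optimal Region of the Repeated Game*

A *schedule* is a sequence of active sets $I(t)$ of size $m$. In period $t$, active consumers play $\tilde a_i$ and the others play $\bar a_i$. The price is then low and $x=\mathbf 1_{I(t)}$, so

$$g(t+1)=\frac{g(t)-\varepsilon\mathbf 1_{I(t)}}{\delta}.\tag{3}$$

Conversely, every bounded solution of (3) is the sequence of continuation costs of the schedule. To see this, let $T\to\infty$ in

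$$g(t)=\varepsilon\sum_{t\le\tau<T}\delta^{\tau-t}\mathbf 1_{I(\tau)}+\delta^{T-t}g(T).$$

The *trigger profile* of a schedule follows it until a high price occurs, and plays $\bar a$ forever afterwards.

*Theorem 2:*

(a) On the path of any IC profile, $g(t)\le r$ for all $t$.

(b) A point $g\in P$ is achieved by an IC profile if and only if it is achieved by a schedule with $g(t)\le r$ for all $t$. The trigger profile of any such schedule is IC.

(c) Every IC profile that meets the discomfort limits has $W(g(0))\ge W(g^*)$.

*Proof:* See Appendix B. □

A schedule has $D_i=\tilde d_ig_i(0)$. Hence a schedule that achieves $g^*$ and keeps $g(t)\le r$ solves the design problem.

### *C. Nonstationary DSM Mechanism*

For a vector $v$ of caps, let $\alpha(v)$ be the sum of its $m+1$ smallest entries and $\beta(v)$ the sum of its $m-1$ largest entries.

*Theorem 3 (Corrected Main Theorem):* Let $0<v_i\le1$ for all $i$, and let $\sum_iv_i\ge m$. Every point of $P(v)$ is achieved by a schedule whose continuation costs stay in $P(v)$ if and only if

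$$\delta\,\alpha(v)\ge m\tag{4}$$

and

$$\beta(v)+(N-m+1)\,\varepsilon\le m.\tag{5}$$

When these hold, one may use in each period any set $I(t)$ of size $m$ with

$$\{i:g_i(t)>\delta v_i\}\ \subseteq\ I(t)\ \subseteq\ \{i:g_i(t)\ge\varepsilon\}.\tag{6}$$

*Proof:* See Appendix C. □

Condition (5) is inequality (26) of [1]. It follows from (1), because $\beta(v)\le m-1$. Condition (4) is the missing hypothesis.

N-DSM activates the $m$ consumers with the largest $g_i(t)$. To compare it with (6), write $y_{[j]}$ for the $j$th largest entry of $y\in P$. The $N-m+1$ smallest entries sum to at least 1, and the $m+1$ largest sum to at most $m$. Therefore

$$y_{[m]}\ge\frac1{N-m+1},\qquad y_{[m+1]}\le\frac m{m+1}.\tag{7}$$

*Corollary 1:* Assume (1).

(a) Every point of $P(u)$ is achieved by a schedule that stays in $P(u)$ if and only if $\delta\alpha(u)\ge m$.

(b) If $\delta\alpha(r)\ge m$, then every point of $P(u)$, including $g^*$, is achieved by an IC profile. When $u=r$, this condition is also necessary for all of $P(u)$ to be so achieved.

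(c) If $\delta\min_ir_i\ge m/(m+1)$, then N-DSM itself is IC and achieves any target in $P(u)$.

(d) If $m\le N/2$, then every point of $P$ is achieved by a schedule, not necessarily an IC one.

*Proof:* For (a), apply Theorem 3 with $v=u$. For (b), take $v=r$ and use Theorem 2(b). For (c), note that by (7) the $m$ largest indices satisfy (6) with $v=r$. For (d), take $v=(1,\dots,1)$. Then (4) reads $\delta\ge m/(m+1)$, which follows from (1) when $m\le N-m$. □

Part (a) is the assertion that Appendix C of [1] sets out to prove. It is thus established in exactly the cases where it is true.

When (4) fails, many targets can still be reached. Put

$$K=\max\{m,N-m\},\qquad\sigma=K\varepsilon/\delta.$$

*Theorem 4:* Let $g\in P(u)$.

(a) If an IC profile achieves $g$, then at most $m$ consumers have $g_i>\delta r_i$.

(b) If $\sigma\le\min_ir_i$ and at most $m$ consumers have $g_i>r_i-\sigma$, then an IC profile achieves $g$.

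Consequently, if at most $m$ consumers have $g_i=r_i$, an IC profile achieves $g$ for every $\delta$ close enough to 1. Otherwise no IC profile achieves $g$ for any $\delta<1$.

*Proof:* See Appendix D. □

*Corollary 2:* Fix an instance with $\sum_iu_i>m$. As $\delta\to1$, there are IC profiles that meet the discomfort limits and have $W(g(0))\le W(g^*)+O(1-\delta)$.

*Proof:* Let $z=mu/\sum_iu_i$ and $\gamma=\min_i(r_i-z_i)>0$. When $\sigma\le\gamma$, the point $g=g^*+(\sigma/\gamma)(z-g^*)$ lies in $P(u)$ and has $0\le g_i\le r_i-\sigma$ for all $i$. Apply Theorem 4(b). □

### *D. DSM Implementation*

The utility company stores one index per consumer. It starts from the target, selects the active set by a rule in Table II, and updates the indices by (3). After a high price it recommends $\bar a$ forever.

TABLE II. IC SELECTION RULES FOR A TARGET IN $P(u)$

| Hypothesis | Active set |
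|---|---|
| (1) and $\delta\min_ir_i\ge m/(m+1)$ | The $m$ largest $g_i(t)$, as in [1] |
| (4) and (5) with $v=r$ | Any $m$ consumers satisfying (6) |
| That of Theorem 4(b) | The $m$ largest $g_i(t)-\delta w_i$, with $w$ from Appendix D |

## IV. NUMERICAL RESULTS

The following examples are exact. Each has $H=2$, $\bar h=1$, $\Delta=s=1$ and $k_{i,h}=1/4$, so $\omega_i=\tilde d_i-1/2$. We take $\bar a_i=(\rho_i,0)$, $b_i=(\rho_i-1,0)$ and $D_{i,\max}=\tilde d_i$, so $u=r$.

All three instances satisfy (2). The off-peak load is at most 3 and the threshold is at least 10, so the examples remain valid if the threshold is applied to every slot.

TABLE III. PARAMETERS OF THE COUNTEREXAMPLES

| | $N$ | $m$ | $\rho$ | $\tilde d$ | $r$ |
|---|---|---|---|---|---|
| A | 3 | 1 | $(4,4,4)$ | $(10,10,11)$ | $(2/5,2/5,4/11)$ |
| B | 3 | 2 | $(4,4,4)$ | $(5,5,5)$ | $(4/5,4/5,4/5)$ |
| C | 2 | 1 | $(9,2)$ | $(10,5)$ | $(9/10,2/5)$ |

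### *A. Impact of Binding Incentive Constraints*

In instance A, the unique optimum is $g^*=(2/5,2/5,1/5)$. By Theorem 1(c), on any path achieving it, consumer 1 or consumer 2 has zero normalized cost in period 0. That consumer then faces a continuation cost of $2/(5\delta)>r_i$, and gains by never shifting again. So Theorem 4 of [1] fails for every $\delta<1$, and no other algorithm can repair it.

The instance also shows that the order of the loss in Corollary 2 cannot be improved. For an IC profile achieving $g$,

$$W(g)-W(g^*)=11\Big(\sum_ig_i-1\Big)+\Big(\frac25-g_1\Big)+\Big(\frac25-g_2\Big),$$

and all three terms are nonnegative. If $x_1$ or $x_2$ vanishes in period 0, the corresponding term is at least $2\varepsilon/5$ by Theorem 2(a). Otherwise, in period 0 the price is high or both consumers alter their patterns. Then $\sum_ix_i\ge64/55$ in that period, and the first term is at least $9\varepsilon/5$. The loss is therefore always at least $2(1-\delta)/5$.

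### *B. Impact of the Size of the Active Set*

In instance B, take $\delta=1/2$, which satisfies (1), and $g=(2/3,2/3,2/3)\in P(u)$. By Theorem 1(c), a path achieving $g$ has $x=\mathbf 1_{I(t)}$ in every period. The consumer outside $I(0)$ then has $g_i\le\delta=1/2$, a contradiction. So Theorem 3 of [1] fails even when incentives are ignored.

### *C. Impact of the Selection Rule*

In instance C, the unique optimum is $g^*=(3/5,2/5)$. By Corollary 1(b), an IC profile achieves it whenever $\delta\ge10/13$. Rule (6) activates consumer 2 first. N-DSM activates consumer 1 first, which gives $g_2(1)=2/(5\delta)>r_2$. So N-DSM can fail to be IC even when an IC profile achieves the optimum.

## V. CONCLUSIONS

Condition (1) ensures that enough consumers owe a full day of shifting. It does not prevent more than $m$ consumers from needing to shift on the same day in order to stay below their caps. Condition (4) excludes exactly this, and with it the achievability theorem follows by counting. In the pure-strategy, single-peak model of Section II, sufficiently patient consumers can sustain the optimum of [1] precisely when at most $m$ incentive constraints bind there.

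## APPENDIX

### *A. Proof of Theorem 1*

(a) If $a_i=\bar a_i$, then $x_i$ is $0$ at the low price and $r_i$ at the high price. If $a_i\ne\bar a_i$, then $x_i\ge\omega_i/\tilde d_i>r_i$ by (2).

(b) Let $z_i=\max\{0,\bar a_{i,\bar h}-a_{i,\bar h}\}/s\in[0,1]$. A low price requires $\sum_iz_i\ge m$. Energy removed from the peak reappears in other slots, so whenever $z_i>0$,

$$x_i\ge\frac{\omega_i+\kappa_isz_i}{\tilde d_i}=z_i+\frac{\omega_i}{\tilde d_i}(1-z_i).\tag{8}$$

Hence $x\ge z$. Take $y=mz/\sum_iz_i$.

(c) At the high price, $\sum_ix_i\ge\sum_ir_i>m$. At the low price, $\sum_ix_i\ge\sum_iz_i\ge m$. Equality gives $x=z$, and then (8) excludes $0<z_i<1$. □

### *B. Proof of Theorem 2*

(a) Consumer $i$ can comply before period $t$ and play $\bar a_i$ from then on. By Theorem 1(a), its continuation cost is then at most $r_i$.

(b) Suppose an IC profile achieves $g\in P$. By Theorem 1(c), each period's cost vector is some $\mathbf 1_{I(t)}$ with $|I(t)|=m$. These sets form a schedule achieving $g$, and $g(t)\le r$ by (a).

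Conversely, take a schedule with $g(t)\le r$ for all $t$, and let everyone except $i$ use its trigger profile. After a high price, the others play their desired patterns. Consumer $i$ then pays at least $r_i$ per period by Theorem 1(a), and exactly $r_i$ by complying.

Now consider any deviation from a history with no high price. Let $T\le\infty$ be the first period in which the price is high. Before $T$, consumer $i$ must remove its whole load $s$ from the peak whenever it is active, so by (8) it pays at least its scheduled cost in every period. If $T$ is finite, it pays at least $r_i\ge g_i(T)$ per period from $T$ on. The deviation gains nothing. The same argument applies if, as in Table II of [1], any observed deviation sets off the high price.

(c) Let $L$ be the set of low-price periods, and let $\theta=\varepsilon\sum_{t\notin L}\delta^t$. For $t\in L$, take $y^t\in P$ from Theorem 1(b), and put $y=\varepsilon\sum_{t\in L}\delta^ty^t$. Then $\sum_iy_i=(1-\theta)m$ and $g(0)\ge y+\theta r$.

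By (a), $y\le r$. In low-price periods $\tilde d_ix_i$ equals the discomfort, so $\tilde d_iy_i\le D_i\le D_{i,\max}$. Thus $y\le u$, and we can raise $y$ to a point $y'\in P(u)$ by adding total mass $\theta m$. Since $W(r)=\Delta\bar l>m\max_i\tilde d_i$,

$$W(g(0))\ge W(y)+\theta m\max_i\tilde d_i\ge W(y')\ge W(g^*).\qquad\square$$

### *C. Proof of Theorem 3*

Since $\alpha(v)\le v_i+m$ for each $i$, condition (4) implies

$$\delta v_i\ge m\varepsilon\ge\varepsilon.\tag{9}$$

*Sufficiency.* Given $g\in P(v)$, let $F=\{i:g_i>\delta v_i\}$ be the consumers who must shift, and $E=\{i:g_i\ge\varepsilon\}$ those who may.

- $|F|\le m$, since otherwise $\sum_ig_i>\delta\alpha(v)\ge m$.
- $|E|\ge m$, since otherwise $\sum_ig_i<\beta(v)+(N-m+1)\varepsilon\le m$.
- $F\subseteq E$, by (9).

Choose $I$ of size $m$ with $F\subseteq I\subseteq E$, and let $g'=(g-\varepsilon\mathbf 1_I)/\delta$. Its entries sum to $m$, and they are nonnegative because $I\subseteq E$. For $i\notin I$ we have $g_i'\le v_i$, because $i\notin F$. For $i\in I$ we have $g_i'\le g_i\le v_i$, because $g_i\le1$. So $g'\in P(v)$. Repeating the step gives a bounded solution of (3), and hence the required schedule.

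*Necessity.* Suppose (4) fails, and let $S$ index the $m+1$ smallest caps. The vector equal to $\delta v_i$ on $S$ and to $0$ elsewhere has sum less than $m$. Move it along the segment towards $v$ until its sum is $m$. This gives $g\in P(v)$ with $g_i>\delta v_i$ on $S$. In any schedule achieving $g$, some $i\in S$ is inactive in period 0, and then $g_i(1)>v_i$.

Suppose (4) holds and (5) fails. Take the vector equal to $v_i$ on the $m-1$ largest caps and to $\varepsilon$ elsewhere. It is at most $v$ by (9), and its sum exceeds $m$. Scaling it down gives $g\in P(v)$ with at least $N-m+1$ entries below $\varepsilon$. One of these consumers must be active in period 0, which already costs it $\varepsilon$. So no schedule achieves $g$. □

### *D. Proof of Theorem 4*

(a) Take the schedule given by Theorem 2(b). Every $i\notin I(0)$ has $g_i=\delta g_i(1)\le\delta r_i$.

(b) We place $g$ in a small copy of $P$ inside $P(r)$, and then stay in that copy.

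Let $J=\{i:g_i>r_i-\sigma\}$ and $q_i=\min\{1,g_i/\sigma\}$. Since $|J|\le m$ and $q\ge g$,

$$\sum_{i\in J}q_i\le m\le\sum_iq_i.$$

So there is $y\in P$ with $y\le q$ and $y_i=q_i$ on $J$. Put $w=g-\sigma y\ge0$. On $J$ we have $w_i=\max\{g_i-\sigma,0\}$, and off $J$ we have $w_i\le g_i$. In both cases $w_i\le r_i-\sigma$. Also $\sum_iw_i=(1-\sigma)m$. Hence

$$g\in Q:=w+\sigma P\subseteq P(r),\qquad w\in(1-\sigma)P.$$

Now let $g(t)\in Q$. Because $P$ is convex and $\varepsilon(1-\sigma)+\sigma=(K+1)\varepsilon$,

$$g(t)-\delta w\ \in\ \varepsilon w+\sigma P\ \subseteq\ (K+1)\varepsilon P.$$

Let $I(t)$ index the $m$ largest entries of this vector. By (7), these entries lie in $[\varepsilon,(K+1)\varepsilon]$, and the others lie in $[0,K\varepsilon]$. Therefore

$$g(t)-\delta w-\varepsilon\mathbf 1_{I(t)}\in K\varepsilon P=\delta\sigma P.$$

By (3), this says that $g(t+1)\in Q$. The resulting schedule achieves $g$ and keeps $g(t)\le r$, so Theorem 2(b) applies.

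The final assertions follow from (a), from (b), and from the fact that $\sigma\to0$ as $\delta\to1$. □

## REFERENCES

[1] L. Song, Y. Xiao and M. van der Schaar, "Demand side management in smart grids using a repeated game framework," arXiv:1311.1887, 2013.

[2] S. Sorin, "On repeated games with complete information," *Mathematics of Operations Research*, vol. 11, 1986.

[3] D. Abreu, D. Pearce and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[4] J. W. Friedman, "A non-cooperative equilibrium for supergames," *Review of Economic Studies*, vol. 38, 1971.

[5] N. Sidorov, "Combinatorics of linear iterated function systems with overlaps," arXiv:math/0703607, 2007.

[6] D. Fudenberg and E. Maskin, "On the dispensability of public randomization in discounted repeated games," *Journal of Economic Theory*, vol. 53, 1991.

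[7] A. Dasgupta and S. Ghosh, "Self-accessibility and repeated games with asymmetric discounting," *Journal of Economic Theory*, article 105312, 2022.

[8] M. van der Schaar, Y. Xiao and W. Zame, "Designing efficient resource sharing for impatient players using limited monitoring," arXiv:1309.0262, 2013.
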